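# A SHORT CONVEXITY PROOF OF THE MERGE-REGRET BOUND FOR RESOURCE-CONSTRAINED AUTO-BIDDING

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

A bidder with few opportunities to update must reuse one multiplier across neighboring time intervals. The main theorem of Anonymous (2026) bounds the resulting loss, called *Merge Regret*, by the squared gap between the intervals' marginal efficiencies. Its proof expands the two intervals' responses separately and then recombines the remainders. We give a shorter proof in which the whole loss estimate comes from one fact: a convex function with zero initial slope cannot decrease. The argument needs no Taylor expansion, case distinction, or additional hypothesis. It also replaces the sum of the two curvature constants by their maximum, and a quadratic example shows that the resulting bound is best possible.

## 1 INTRODUCTION

In budget-constrained auto-bidding, an advertiser distributes spending over time by adjusting a bid multiplier. When serving capacity limits the number of adjustments, a scheduler has to decide which neighboring intervals can share a multiplier. The exact cost of this choice is a difference between two global optima, so it is useful to have a bound that involves only the two intervals concerned.

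Anonymous (2026, Theorem 1) provide such a bound, and theirs is the only proof of it that we know. They first choose a common multiplier that leaves spending unchanged. They then apply Taylor's theorem to each interval, bound each displacement by the distance between the original multipliers, and add the estimates. Finally, they convert that distance into an efficiency gap.

Our observation is that the two intervals can be handled at once. Slide both multipliers linearly to their common value as a parameter $t$ runs from $0$ to $1$, and add $Ut^2$ to their combined Lagrangian value, where $U$ is the bound to be proved. The hypotheses make this function convex with zero initial slope. Comparing its two endpoint values gives the theorem.

This note makes two contributions. (i) We give a short, self-contained proof of the full theorem, with a smaller constant (Theorem 1, proved in Appendix B.1). (ii) We show that this constant is optimal (Proposition 1), which is not needed for (i). The common multiplier and the conversion from distance to efficiency are taken from Anonymous (2026) and reproved here. The simplification lies in the loss estimate that connects them.

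## 2 PRELIMINARIES

We use the model of Anonymous (2026). At time $t\in\{1,\dots,T\}$, a multiplier $b\in\mathcal B\subseteq\mathbb R$ earns value $G_t(b)$ and spends $C_t(b)$. For a time interval $A$, put $G_A=\sum_{t\in A}G_t$ and $C_A=\sum_{t\in A}C_t$. Given a budget $B$, a partition $\mathcal P$ of the horizon into intervals has value

$$
\mathcal J(\mathcal P)=\max\Big\{\sum_{A\in\mathcal P}G_A(u_A)\;:\;u_A\in\mathcal B,\ \ \sum_{A\in\mathcal P}C_A(u_A)\le B\Big\}. \tag{1}
$$

As in that paper, these problems are taken to be feasible, with their maxima attained.

## 3 THEORETICAL ANALYSIS

**Overview.** Section 3.1 recalls the loss to be bounded and the curves used to bound it. Section 3.2 states the theorem and outlines the convexity argument. Section 3.3 shows that no better bound follows from the same data.

### 3.1 Merge Regret and Marginal Efficiency

**Definition 1** (Merge Regret; Anonymous, 2026)**.** *Let $\mathcal P'$ arise from $\mathcal P$ by replacing two adjacent intervals $I,J$ with their union. The Merge Regret is*

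$$
\Delta L(I,J\mid\mathcal P)=\mathcal J(\mathcal P)-\mathcal J(\mathcal P').
$$

For an interval $A$ and a budget price $\lambda^*$, the *marginal efficiency* and the *Lagrangian value* are

$$
\rho_A=\frac{G_A'}{C_A'},\qquad V_A=G_A-\lambda^*C_A .
$$

### 3.2 Theoretical Bound for Merge Regret

**Theorem 1** (Pairwise Merge-Loss Bound)**.** *Let an optimal solution of (1) assign interior multipliers $x$ and $y$ to adjacent intervals $I$ and $J$, and let $\lambda^*\ge0$ satisfy*

$$
G_I'(x)=\lambda^*C_I'(x),\qquad G_J'(y)=\lambda^*C_J'(y). \tag{2}
$$

*Let $\mathcal D\subseteq\mathcal B$ be an interval containing $x$ and $y$. For $A\in\{I,J\}$, suppose that $G_A$ and $C_A$ are twice continuously differentiable on $\mathcal D$, and that throughout $\mathcal D$*

$$
C_A'>0,\qquad |V_A''|\le M_A,\qquad |\rho_J'|\ge L>0. \tag{3}
$$

*Write $\delta=|\rho_I(x)-\rho_J(x)|$ and $M=\max\{M_I,M_J\}$. Then*

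$$
0\le\Delta L(I,J\mid\mathcal P)\le U:=\frac{M\delta^2}{2L^2}. \tag{4}
$$

These are exactly the hypotheses of Anonymous (2026, Theorem 1). The conclusion there has $M_I+M_J$ in place of $M$, so it follows from (4).

*Proof sketch.* Move $x$ and $y$ linearly to a common multiplier with the same total spending. Along this path, the combined Lagrangian value plus $Ut^2$ has zero initial slope by (2) and is convex by (3). It therefore ends at least as high as it starts, and the spending terms at the two ends cancel. Appendix B.1 gives the complete proof.

Any upper estimate of $\delta$ can be substituted into (4). In particular, the offline-data bound of Anonymous (2026, Corollary 1) inherits the smaller constant.

### 3.3 Tightness of the Bound

The hypotheses force $M_J>0$: differentiating $V_J'=(\rho_J-\lambda^*)C_J'$ at $y$ gives $V_J''(y)=\rho_J'(y)C_J'(y)\ne0$. When $\delta=0$, the bound is trivially exact. The next statement covers all remaining parameter values.

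**Proposition 1** (Optimality of the Constant)**.** *Fix $M_I\ge0$ and $M_J,L,\delta>0$. Over all instances satisfying the hypotheses of Theorem 1 with these parameters, the supremum of the Merge Regret is $U$.*

*Proof sketch.* Take two time steps with linear costs and quadratic values. Varying the ratio of the cost slopes places the best common multiplier anywhere strictly between $x$ and $y$. In the limit, the interval with the larger curvature absorbs the entire displacement. The calculation is in Appendix B.2.

## 4 CONCLUSION

Once spending is balanced, the merge-loss bound reduces to the sign of one second derivative. This shortens an already elementary proof and yields the optimal constant, which is half the original one when $M_I=M_J$. The proof uses only the lower curvature bounds $V_A''\ge-M_A$, so the upper ones can be dropped from the hypotheses.

## A RELATED WORK

### A.1 Shared Multipliers and Variable Aggregation

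The loss from aggregating decision variables was bounded by Zipkin (1980) for linear programs and by Huberman (1983) for convex programs. Chakraborty (2026) obtains tight bounds for grouped fractional knapsack allocations, also using a common level that clears a budget. Theorem 1 assumes neither linearity nor convexity of the program. In auto-bidding, Yang et al. (2026) control the loss from using a single multiplier over the whole horizon by the dispersion of marginal efficiency.

The closest work is Anonymous (2026), whose Appendix B.2 is compared with our proof in Table 1. Their two Taylor estimates, if summed more carefully, would also give the constant $M$. That improvement and its optimality are not stated there.

Table 1: The two proofs of the merge-loss bound.

| Step | Anonymous (2026) | This note |
|---|---|---|
| Common multiplier | Intermediate value theorem | Same |
| Distance to efficiency gap | Mean value theorem | Same |
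| Loss estimate | Two Taylor remainders, bounded separately and recombined | Sign of one second derivative |
| Case $x=y$ | Treated separately | Included |
| Displayed formulas | Nine | Three |
| Curvature constant | $M_I+M_J$ | $\max\{M_I,M_J\}$, optimal |

### A.2 Second-Order Losses and Convexification

The tools used here are classical. The principle that a departure from a stationary choice has only a second-order cost is familiar in economics (Akerlof & Yellen, 1985). Adding a quadratic to make a smooth function convex is standard in global optimization (Adjiman & Floudas, 1996). It is also one way to prove the quadratic Taylor inequality known as the descent lemma (for the inequality, see Nesterov, 2004, Lemma 1.2.3). We apply this device once, to the joint motion of the two multipliers, with the target bound as the coefficient. No result from the works cited is assumed below.

## B PROOFS OF THEORETICAL RESULTS

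### B.1 Proof of Theorem 1

*Proof.* Every schedule feasible for $\mathcal P'$ is feasible for $\mathcal P$, so $\Delta L\ge0$.

Both costs increase, so $C_I(x)+C_J(y)$ lies between the values of $C_I+C_J$ at $x$ and at $y$. By continuity it equals $C_I(z)+C_J(z)$ for some $z$ in the closed segment joining $x$ and $y$. Put $p=z-x$ and $q=z-y$. Since $pq\le0$ and $\rho_I(x)=\lambda^*=\rho_J(y)$, the mean value theorem gives

$$
p^2+q^2\le(x-y)^2\le\frac{|\rho_J(y)-\rho_J(x)|^2}{L^2}=\frac{\delta^2}{L^2}.
$$

Therefore the function

$$
\varphi(t)=V_I(x+tp)+V_J(y+tq)+Ut^2,\qquad 0\le t\le1,
$$

has $\varphi''\ge2U-M(p^2+q^2)\ge0$ by (3), and $\varphi'(0)=0$ by (2). Hence $\varphi(0)\le\varphi(1)$. The cost terms cancel by the choice of $z$, leaving

$$
G_I(x)+G_J(y)\le G_I(z)+G_J(z)+U .
$$

Bidding $z$ on $I\cup J$ and keeping all other multipliers thus spends the same amount and loses at most $U$. So $\mathcal J(\mathcal P')\ge\mathcal J(\mathcal P)-U$. □

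### B.2 Proof of Proposition 1

*Proof.* **The instance.** Let $T=2$, $I=\{1\}$ and $J=\{2\}$. Put $d=\delta/L$, $u_I=x=1$, $u_J=y=1+d$, and $\mathcal B=\mathcal D=[0,2+d]$. Take $c_J=M_J/L$ and any $c_I>0$, and define

$$
C_A(b)=c_Ab,\qquad G_A(b)=\lambda^*c_Ab+M_A\Big(u_Ab-\frac{b^2}{2}\Big),\qquad B=c_Ix+c_Jy .
$$

Choose $\lambda^*>0$ large enough that both $G_A$ are strictly increasing on $\mathcal B$. Then

$$
V_A(b)=V_A(u_A)-\frac{M_A}{2}(b-u_A)^2,\qquad \rho_I(x)=\lambda^*,\qquad \rho_J(b)=\lambda^*+L(y-b). \tag{5}
$$

Hence (2) and (3) hold, and the efficiency gap at $x$ is $Ld=\delta$.

**Before merging.** By (5), every feasible pair of multipliers has value at most $V_I(x)+V_J(y)+\lambda^*B$. The interior pair $(x,y)$ is feasible and attains this value, so it is optimal.

**After merging.** Value increases with the common multiplier, so the optimum is the largest affordable one:

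$$
z=\frac{B}{c_I+c_J}=x+wd,\qquad w=\frac{c_J}{c_I+c_J}.
$$

Both optima spend exactly $B$, so (5) gives

$$
\Delta L(I,J\mid\mathcal P)=\big(M_Iw^2+M_J(1-w)^2\big)\frac{\delta^2}{2L^2}.
$$

As $c_I$ ranges over $(0,\infty)$, $w$ ranges over $(0,1)$. The factor in parentheses tends to $M_I$ as $w\to1$ and to $M_J$ as $w\to0$. The supremum is therefore at least $U$, and Theorem 1 gives equality. □
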